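\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\opt}{\mathrm{opt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{$\blacksquare$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal Update Rates for Disordered Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roch proposed to accelerate the Glauber dynamics by updating different sites at different rates. We ask whether this can undo the slowdown that rare regions cause in a disordered Ising ferromagnet. On the Erd\H{o}s--R\'enyi graph below the uniqueness threshold, uniform rates need $n^{1+\Theta(1/\log\log n)}$ steps. We show that optimal rates have relaxation time $\Theta(n)$ and mixing time $\Theta(n\log n)$. The same holds on a torus with random couplings and fields whenever boundary influences decay exponentially on average, and in particular for the planar Gaussian random-field model at every positive temperature. On random graphs with exponential degree tails the answer changes at an explicit temperature: optimal rates lower the relaxation time from $n^{1+\alpha+o(1)}$ to $n^{\max(1,\alpha)+o(1)}$, for an exponent $\alpha$ that we compute.
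\end{abstract}

\section{Introduction}

The Glauber dynamics samples from a spin system by repeatedly picking a site and redrawing its spin given all the others. The site is usually picked uniformly, but any fixed positive distribution on the sites gives a chain with the same stationary law.

Roch~\cite{R05}, building on the fastest mixing problem of Boyd, Diaconis and Xiao~\cite{BDX04}, proposed to optimize this distribution. He noted that on $n$ sites the relaxation time can drop by a factor of at most $n$. He also showed that, in a canonical paths bound, suitable rates replace a maximum over the sites by an average. For the Ising model on a regular tree this improves the bound by a factor of order $n$. His upper and lower bounds are far apart, however, and do not show that the relaxation time itself changes.

A maximum and an average differ most when the system is disordered. There the uniform dynamics is known to be held back by a few atypical places. On an Erd\H{o}s--R\'enyi graph below the uniqueness threshold, Mossel and Sly~\cite{MS13} proved that the relaxation and mixing times are $n^{1+\Theta(1/\log\log n)}$; the excess is due to vertices of high degree. On the lattice, islands of strong couplings or weak fields destroy the spectral gap even though correlations decay exponentially on average. This is the dynamical signature of the Griffiths phase~\cite{CMM97,EEGP23}. For the random-field model, El Alaoui, Eldan, Gheissari and Piana~\cite{EEGP23} obtained algebraic relaxation under weak spatial mixing in expectation, and mixing in $n^{1+o(1)}$ steps under strong spatial mixing in expectation. They also showed that at low temperature the $n^{o(1)}$ cannot be replaced by a power of $\log n$.

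Is this slowdown a property of the model, or only of the uniform rates? The question does not seem to have been asked. Slow regions of each size occur with positive density, they interact, and all of them must be paid for out of a single budget of updates.

\subsection{Our results}

We determine the performance of the best rates in two standard settings. All statements hold with high probability over the disorder.

Our first main result (Proposition~\ref{prop:graphs}) concerns sparse random graphs below the uniqueness threshold. Suppose that the fraction of vertices of degree at least $k$ is $z^{-k+o(k)}$, and put
\[
\alpha=\frac{\log\cosh\beta}{\log z},
\]
where $\beta$ is the inverse temperature. The Erd\H{o}s--R\'enyi graph has $z=\infty$ and $\alpha=0$. For the rank-one random graphs of Section~\ref{sec:graphs} we prove the following.
\[
\begin{array}{l|c|c}
 & \alpha<1 & \alpha\geq 1\\ \hline
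\mbox{relaxation time, uniform rates} & n^{1+\alpha+o(1)} & n^{1+\alpha+o(1)}\\
\mbox{relaxation time, optimal rates} & \Theta(n) & n^{\alpha+o(1)}\\
\mbox{mixing time, optimal rates} & \Theta(n\log n) & n^{\alpha+o(1)}
\end{array}
\]
Thus the slowdown disappears entirely when $\cosh\beta<z$. When $\cosh\beta>z$ no rates remove it, but the gain is $n^{1-o(1)}$, essentially the most that Roch's bound allows. Up to factors $n^{o(1)}$, the two relaxation times are $n$ times the maximum and $n$ times the average of $(\cosh\beta)^{\deg v}$. On these graphs, Roch's passage from a maximum to an average therefore describes the chain itself.

Our second main result (Proposition~\ref{prop:lattice}) concerns a torus of any dimension, with independent random ferromagnetic couplings and random fields. We assume only weak spatial mixing in expectation. We prove that optimal rates have relaxation time $\Theta(n)$ and mixing time $\Theta(n\log n)$, the same orders as for independent spins. By~\cite{DX21,AHP20}, this covers the planar model with a Gaussian random field of any strength, at any positive temperature.

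In both settings the rates are explicit and can be computed in almost linear time. Each site is given a surrounding region that screens it from the rest of the system, and the clocks in that region are made fast enough for it to equilibrate in unit time. The passage from these regions to the whole system adapts arguments of Mossel and Sly~\cite{MS13} and of Martinelli and Olivieri~\cite{MO94}. The remaining work is to choose the regions so that the total cost is as small as claimed. On random graphs this requires a relaxation bound for trees with the exact exponential dependence on the degrees (Proposition~\ref{prop:tree}).

Rare regions have been circumvented before by changing the moves of the chain. One can update whole blocks that enclose the high-degree vertices, as in~\cite{EHSV18} and more recently~\cite{LY26,S26}, or pass to the random-cluster dynamics~\cite{BG23}. Here the moves remain single-site heat-bath updates. Non-uniform site selection has been studied for continuous targets, with examples of large gains for Gaussian ones~\cite{CLR18,P26}.

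\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lower} and~\ref{sec:upper} contain general lower and upper bounds. We apply them to random graphs in Section~\ref{sec:graphs} and to the torus in Section~\ref{sec:lattice}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

Let $G=(V,E)$ be a graph with $n$ vertices. Fix $\beta>0$ and write $\theta=\tanh\beta$. Given couplings $J_{uv}\in[0,\beta]$ and real fields $h_v$, the Ising measure on $\{-1,+1\}^V$ is
\[
\pi(\sigma)\ \propto\ \exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).
\]
The {\sl pure model} has $J\equiv\beta$ and $h\equiv0$. For $\Lambda\subseteq V$, let $\partial\Lambda$ be its outer vertex boundary, and let $\pi_\Lambda^\xi$ be the law of the spins in $\Lambda$ given that the others agree with $\xi$. This law is stochastically increasing in $\xi$. Hence the influence of the boundary on a site $v\in\Lambda$,
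\[
m(v,\Lambda)=\pi^+_\Lambda(\sigma_v=+)-\pi^-_\Lambda(\sigma_v=+),
\]
is nonnegative and decreases as $\Lambda$ grows.

For a distribution $\rho$ on $V$, the chain $P_\rho$ picks $v$ with probability $\rho(v)$ and resamples $\sigma_v$ from its conditional law. The uniform distribution is denoted by $U$. Let $\ecal_v(f)$ be the mean under $\pi$ of the variance of $f$ given all spins other than $\sigma_v$. The relaxation time is
\begin{equation}\label{eq:var}
\tau_2(P_\rho)=\sup_f\frac{\var_\pi f}{\sum_v\rho(v)\ecal_v(f)}.
\end{equation}
The mixing time $\tmix(P_\rho)$ is the number of steps needed to come within $1/4$ of $\pi$ in total variation from the worst starting state. It is at least $(\tau_2(P_\rho)-1)\log2$; see~\cite{LP17} for this and other standard facts. We write $\tau_2^\opt$ and $\tmix^\opt$ for the infima over $\rho$. Roch's bound reads $\tau_2(P_U)\leq n\,\tau_2^\opt$.

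The letters $C$ and $K$ denote constants that do not depend on $n$ and may change from line to line. ``W.h.p.'' means with probability tending to one as $n\to\infty$.

\subsection{Clocks and the monotone coupling}

It is convenient to update each site $v$ at the rings of a Poisson clock of rate $c_v$. With $|c|=\sum_vc_v$ and $\rho=c/|c|$, this is the chain $P_\rho$ run at rate $|c|$. Using the same clocks and the same uniform variables for all initial states gives a coupling that preserves the coordinatewise order. Let $X_t^+$ and $X_t^-$ start from all plus and all minus, and set
\[
p_t(v)=\prob(X_t^+(v)\neq X_t^-(v)),\qquad p(t)=\max_vp_t(v).
\]
Both quantities are nonincreasing in $t$. If $p(t)\leq Ke^{-\gamma t}$ for all $t$, then
\begin{equation}\label{eq:convert}
\tau_2(P_\rho)\leq |c|/\gamma,\qquad \tmix(P_\rho)\leq\big\lceil 2|c|\gamma^{-1}\log(8Kn)\big\rceil .
\end{equation}
Indeed, the distance to stationarity at time $t$ is at most $np(t)$, which gives the first bound. For the second, all states have coalesced by time $t=\gamma^{-1}\log(8Kn)$ with probability at least $7/8$. Independently of the embedded discrete chain, at most $2|c|t$ updates have occurred by then with probability at least $1/2$.

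\section{Lower bounds}\label{sec:lower}

The bounds in this section hold for every choice of rates.

\subsection{Relaxation time}

\begin{proposition}\label{prop:lowrel}
We always have $\tau_2^\opt\geq n$. For the pure model on any graph,
\[
\tau_2(P_U)\geq n\max_v\,(\cosh\beta)^{\deg v},\qquad
\tau_2^\opt\geq\sum_v(\cosh\beta)^{\deg v}.
\]
\end{proposition}
\begin{proof}
Take $f=\sigma_v$ in (\ref{eq:var}). Since $\ecal_v(f)\leq\var_\pi f$, we get $\rho(v)\tau_2(P_\rho)\geq1$. Summing over $v$ gives the first claim.

In the pure model $\var_\pi f=1$. Let $S=\sum_{u\sim v}\sigma_u$ and let $\pi'$ be the pure model on $G-v$. Under $\pi$, the spins other than $\sigma_v$ have density proportional to $\cosh\beta S$ with respect to $\pi'$. Hence
\[
\ecal_v(f)=\pi[\cosh^{-2}\beta S]=\frac{\pi'[1/\cosh\beta S]}{\pi'[\cosh\beta S]}\leq\frac1{\pi'[e^{\beta S}]}.
\]
By Griffiths' first inequality,
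\[
\pi'[e^{\beta S}]=(\cosh\beta)^{\deg v}\,\pi'\Big[\prod_{u\sim v}(1+\theta\sigma_u)\Big]\geq(\cosh\beta)^{\deg v}.
\]
So $\rho(v)\tau_2(P_\rho)\geq(\cosh\beta)^{\deg v}$ for every $v$, and both bounds follow.
\end{proof}

\subsection{Mixing time}

For uniform rates, lower bounds of order $n\log n$ are due to Hayes and Sinclair~\cite{HS07} and to Ding and Peres~\cite{DP11}. Their results do not apply to arbitrary rates, but under spatial mixing a simple argument in the same spirit does.

\begin{proposition}\label{prop:lowmix}
Fix $\epsilon>0$. Suppose that at least $\epsilon n$ vertices $v$ are given sets $\Lambda_v\ni v$ with
\[
m(v,\Lambda_v)\leq1/n,\qquad \pi^-_{\Lambda_v}(\sigma_v=-)\geq\epsilon,
\]
and that each $\Lambda_v\cup\partial\Lambda_v$ meets at most $\sqrt n$ of these sets. Then $\tmix^\opt\geq(\epsilon/32)\,n\log n$ once $n$ is large in terms of $\epsilon$.
\end{proposition}
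\begin{proof}
Given $\rho$, use the clocks $c=n\rho$. At least half of the given vertices have $c_v\leq2/\epsilon$. Among them choose greedily $v_1,\ldots,v_k$, with $k\geq\epsilon\sqrt n/2$, whose sets $\Lambda_i=\Lambda_{v_i}$ are disjoint and pairwise nonadjacent. Put $q_i=\pi^-_{\Lambda_i}(\sigma_{v_i}=+)$, and let $F$ be the number of plus spins among the $v_i$.

Conditioning on the spins outside the $\Lambda_i$ shows that, under $\pi$, $F$ is dominated by a sum of independent Bernoulli variables with means at most $q_i+1/n$.

On the other hand, $X_t^+$ dominates on $\Lambda_i$ the dynamics $Y^i_t$ in $\Lambda_i$ with minus boundary condition, started from all plus. The $Y^i$ are independent. For the stationary version of $Y^i$, the spectral theorem and Jensen's inequality show that the indicator of $\{\sigma_{v_i}=+\}$ has autocovariance at least $q_i(1-q_i)e^{-c_{v_i}t}$. By monotonicity in the initial state,
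\[
\prob(Y_t^i(v_i)=+)\geq q_i+(1-q_i)e^{-c_{v_i}t}\geq q_i+\epsilon e^{-2t/\epsilon}.
\]
At $t=(\epsilon/16)\log n$ the means of the two sums differ by at least $k(\epsilon n^{-1/8}-1/n)$, which is much larger than $\sqrt k$. By Chebyshev's inequality, the distance of $X_t^+$ from $\pi$ tends to $1$. W.h.p.\ more than $nt/2$ updates have occurred by time $t$, so $\tmix(P_\rho)\geq nt/2$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We first estimate how fast the clocks in a region must run for it to equilibrate in unit time. We then show what this implies for the whole system.

\subsection{Local equilibration}

For a graph $H$, let $\tau(H)$ be the least constant such that
\[
\var_\pi f\leq\tau(H)\sum_v\ecal_v(f)
\]
for every $f$ and every Ising measure on $H$ with couplings in $[0,\beta]$ and arbitrary fields. For $\Lambda\subseteq V$, $\tau(\Lambda)$ refers to the induced subgraph, and $e(\Lambda)$ is its number of edges. A boundary condition only changes the fields, so $\tau(\Lambda)$ applies to every $\pi_\Lambda^\xi$.

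We use three standard facts. First, $\tau\geq1$. Second, the value of $\tau$ on a disjoint union is its maximum over the parts. Third, adding an edge multiplies $\tau$ by at most $e^{4\beta}$. For the last, the measure changes by a factor in $[e^{-2\beta},e^{2\beta}]$, and both $\var_\pi f$ and $\ecal_v(f)$ are infima of $\pi[(f-g)^2]$ over fixed classes of functions $g$.

For $0<\delta<1$, put
\[
T(\Lambda,\delta)=2\tau(\Lambda)\big(|\Lambda|+3\beta e(\Lambda)+\log(1/\delta)\big).
\]

\begin{proposition}\label{prop:local}
Freeze the spins outside $\Lambda$ to $\xi$, and suppose that all clocks in $\Lambda$ have rate at least $T(\Lambda,\delta)$. From any initial state, the law at time $1$ is within $\delta$ of $\pi_\Lambda^\xi$ in total variation.
\end{proposition}
\begin{proof}
Write $T=T(\Lambda,\delta)$. Let $\mu$ be the product measure obtained from $\pi_\Lambda^\xi$ by deleting the edges inside $\Lambda$. Except with probability $|\Lambda|e^{-T/2}$, every clock rings by time $1/2$. Condition on such a sequence of rings, and expose the last update at each site in chronological order. Given the past, the one at $u$ produces the spin $x$ with probability at most $e^{2\beta\deg_\Lambda u}\mu(\sigma_u=x)$. So the conditional law at time $1/2$ is at most
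\[
e^{4\beta e(\Lambda)}\mu\leq e^{6\beta e(\Lambda)}\pi_\Lambda^\xi .
\]
The spectral gap is at least $T/\tau(\Lambda)$. By contraction in $L^2$, the distance at time $1$ is at most
\[
\big(|\Lambda|+e^{3\beta e(\Lambda)}\big)e^{-T/(2\tau(\Lambda))}\leq\delta.\quad
\]
\end{proof}

For trees, recursions that split off the root are classical~\cite{BKMP05}. We need one in which the exponential rate matches Proposition~\ref{prop:lowrel}. For a rooted tree $\tcal$ in which $u$ has $k_u$ children, define
\[
\psi(k)=2e^{2\beta\sqrt k}(\cosh\beta)^k,\qquad
\Psi(\tcal)=\max_{\Gamma}\prod_{u\in\Gamma}\psi(k_u),
\]
where $\Gamma$ runs over the paths from the root to a leaf.

\begin{proposition}\label{prop:tree}
For every finite rooted tree, $\tau(\tcal)\leq\Psi(\tcal)$.
\end{proposition}
\begin{proof}
Let the root $o$ have $k\geq1$ children. Given $\sigma_o$, their subtrees are independent Ising models. By induction it suffices to prove
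\begin{equation}\label{eq:twoblock}
\var_\pi f\leq\psi(k)\big(\ecal_o(f)+\pi[\var(f\mid\sigma_o)]\big).
\end{equation}
Let $r$ be the maximal correlation between $\sigma_o$ and the other spins. On functions of mean zero, the two conditional expectations are projections whose sum has norm at most $1+r$. So (\ref{eq:twoblock}) holds with $1/(1-r)\leq2/(1-r^2)$ in place of $\psi(k)$.

Let $a=\pi(\sigma_o=+)$, and let $P$ and $Q$ be the laws of the children's spins given $\sigma_o=+$ and $\sigma_o=-$. Since $\sigma_o$ takes two values,
\[
1-r^2=\frac{\ecal_o(\sigma_o)}{\var_\pi\sigma_o}=\sum_x\frac{P(x)Q(x)}{aP(x)+(1-a)Q(x)}\geq\sum_x\min(P(x),Q(x)).
\]
We bound the last sum by exponential tilting. The measures $P$ and $Q$ are products, with fields $g_i+J_i$ and $g_i-J_i$ on the $i$-th child, for some real $g_i$. Put $Z(s)=\sum_xP(x)^sQ(x)^{1-s}$. As $Z(0)=Z(1)=1$, there is an $s\in(0,1)$ with $Z'(s)=0$. Under the product measure $M=P^sQ^{1-s}/Z(s)$, the variable $L=\log(P/Q)$ then has mean zero and variance at most $4\beta^2k$. Therefore
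\[
\sum_x\min(P(x),Q(x))\geq Z(s)\,M[e^{-|L|}]\geq Z(s)e^{-2\beta\sqrt k}.
\]

It remains to show that $Z(s)\geq(\cosh\beta)^{-k}$. With $\phi=\log\cosh$, the contribution of one child to $-\log Z(s)$ is
\[
s\phi(g+J)+(1-s)\phi(g-J)-\phi(g+(2s-1)J)=\int_{-J}^{J}w(x)\,\phi''(g+x)\,dx.
\]
Here $w$ is the tent function that vanishes at $\pm J$ and has its peak, of height $2Js(1-s)\leq J/2$, at $(2s-1)J$. For $y<J/2$ the set $\{w>y\}$ is an interval of length at most $2(J-2y)$. The integral of $\phi''=\cosh^{-2}$ over an interval of length $2x$ is at most $2\tanh x$. So the contribution is at most
\[
\int_0^{J/2}2\tanh(J-2y)\,dy=\phi(J)\leq\log\cosh\beta.\quad
\]
\end{proof}

The corresponding bound on the lattice is known~\cite{CMM97,EEGP23}. We include a short proof.

\begin{proposition}\label{prop:iso}
For $d\geq2$, every $\Lambda\subseteq(\Z/N\Z)^d$ satisfies $\tau(\Lambda)\leq\exp(C|\Lambda|^{1-1/d})$, with $C=C(d,\beta)$.
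\end{proposition}
\begin{proof}
Let $k=|\Lambda|\geq2$ and $\ell=\lfloor(k/2)^{1/d}\rfloor$. Cut the torus in each direction at $\lceil N/\ell\rceil$ places spaced at most $\ell$ apart, and translate the cuts at random. Each edge is cut with probability at most $2/\ell$. Some translate therefore cuts $O(k^{1-1/d})$ edges of $\Lambda$, and it leaves pieces of size at most $k/2$. Restoring these edges multiplies $\tau$ by $\exp(O(k^{1-1/d}))$. Now iterate and sum the geometric series.
\end{proof}

\subsection{From regions to the whole system}

For $v\in\Lambda$ and $u\in\partial\Lambda$, let $a_u$ be the largest change in $\pi^\xi_\Lambda(\sigma_v=+)$ that can result from flipping $\xi_u$. Put $a(v,\Lambda)=\sum_{u\in\partial\Lambda}a_u$.

Inequality (\ref{eq:ms}) below is the recursion of Mossel and Sly~\cite{MS13}, and (\ref{eq:mo}) is that of Martinelli and Olivieri~\cite{MO94}. Their proofs allow unequal clocks, as we now check.

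\begin{proposition}\label{prop:global}
Let $v\in\Lambda\subseteq V$ and $t\geq0$. For any clocks,
\begin{equation}\label{eq:mo}
p_{2t}(v)\leq|\Lambda|\,p(t)^2+m(v,\Lambda).
\end{equation}
If all clocks in $\Lambda$ have rate at least $T(\Lambda,\delta)$, then also
\begin{align}
p_1(v)&\leq m(v,\Lambda)+2\delta,\label{eq:fast}\\
p_{t+1}(v)&\leq\big(a(v,\Lambda)+2\delta|\Lambda\cup\partial\Lambda|\big)\,p(t).\label{eq:ms}
\end{align}
\end{proposition}
\begin{proof}
Let $f(x)$ be the probability that the spin at $v$ is plus at time $t$, starting from $x$. Let $f^\pm(x)$ be the same probability for the dynamics in $\Lambda$ with $\pm$ boundary condition. These functions are increasing, $f^-\leq f\leq f^+$, and $f^\pm$ depend only on the spins in $\Lambda$. We have
\[
p_{2t}(v)=\E[f(X_t^+)-f(X_t^-)].
\]
The two chains differ somewhere in $\Lambda$ with probability at most $|\Lambda|p(t)$, and the integrand is always at most $p_t(v)$. If they agree on $\Lambda$, they agree there with a stationary chain $X_t$ coupled between them. The integrand is then at most $f^+(X_t)-f^-(X_t)$, which is nonnegative and has mean
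\[
\pi[f^+]-\pi[f^-]\leq\pi_\Lambda^+[f^+]-\pi^-_\Lambda[f^-]=m(v,\Lambda).
\]
This proves (\ref{eq:mo}).

For (\ref{eq:fast}), bound $X^\pm$ by the dynamics in $\Lambda$ with $\pm$ boundary condition and apply Proposition~\ref{prop:local}.

For (\ref{eq:ms}) we use the censoring inequality of Peres and Winkler~\cite{PW13}. It states that, for the chain started from all plus, deleting updates from a fixed sequence makes the final law stochastically larger. Symmetrically, from all minus it makes the law smaller. Condition on the rings and delete those outside $\Lambda$ during $(t,t+1]$. This gives
\[
p_{t+1}(v)\leq\E[g(X_t^+)-g(X_t^-)],
\]
where $g(\xi)$ is the probability of a plus at $v$ after one unit of time, starting from $\xi$ and updating only $\Lambda$. The function $g$ depends only on the spins in $\Lambda\cup\partial\Lambda$, and it is within $\delta$ of $\pi_\Lambda^\xi(\sigma_v=+)$. So the integrand vanishes if the chains agree on $\Lambda\cup\partial\Lambda$. Otherwise it is at most $2\delta$ plus the sum of the $a_u$ over the boundary sites where they disagree. Take expectations.
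\end{proof}

\section{Optimal rates on random graphs}\label{sec:graphs}

\subsection{The model}

We use the rank-one model of Norros and Reittu~\cite{NR06}. The vertices receive independent weights $W_v$ distributed as a positive random variable $W$. Given the weights, $u$ and $v$ are joined independently with probability $1-\exp(-W_uW_v/\ell)$, where $\ell=\sum_vW_v$. We assume that the limit
\[
\kappa=\lim_{x\to\infty}-\frac1x\log\prob(W>x)
\]
exists in $(0,\infty]$, and we put
\[
\nu=\frac{\E W^2}{\E W},\qquad\alpha=\frac{\log\cosh\beta}{\log(1+\kappa)}.
\]
A typical degree is Poisson with mean $W$, and $1+\kappa$ is the number $z$ of the introduction.

For constant $W=\nu$ we have $\alpha=0$. In that case the graph is within total variation distance $o(1)$ of the Erd\H{o}s--R\'enyi graph $G(n,\nu/n)$, because the squared Hellinger distance per pair of vertices is $O(n^{-3})$.

\begin{proposition}\label{prop:graphs}
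Assume $\nu\tanh\beta<1$. For the pure model, the following hold w.h.p.
\begin{enumerate}
\item If $\alpha<1$, then $\tau_2^\opt=\Theta(n)$ and $\tmix^\opt=\Theta(n\log n)$.
\item If $\alpha\geq1$, then $\tau_2^\opt$ and $\tmix^\opt$ are both $n^{\alpha+o(1)}$.
\item In either case, $\tau_2(P_U)$ and $\tmix(P_U)$ are both $n^{1+\alpha+o(1)}$.
\end{enumerate}
The upper bounds in 1 and 2 are achieved by one choice of rates, depending only on $G$ and $\beta$. All the upper bounds hold simultaneously for all couplings in $[0,\beta]$ and all fields.
\end{proposition}

\subsection{Choosing the rates}

Let $S(v,R)$ be the set of vertices at distance $R$ from $v$, and define
\[
R_v=\min\{R\geq1:\ \theta^R|S(v,R)|\leq1/8\}.
\]
Let $\Lambda_v$ be the ball of radius $R_v-1$ about $v$. Let $\tcal_v$ be a breadth-first search tree of the ball of radius $R_v$, with ties broken by vertex labels, and let $N_v$ be its number of vertices. For a large constant $C_0=C_0(\beta)$, set
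\begin{equation}\label{eq:rates}
T_v=C_0N_v\Psi(\tcal_v),\qquad c_u=\sum_{v:\,u\in\Lambda_v}T_v.
\end{equation}
With $Y_v=N_v^2\Psi(\tcal_v)$, we have $|c|\leq C_0\sum_vY_v$.

\begin{proposition}\label{prop:moments}
Assume $\nu\theta<1$, and let $0<s<1/\alpha$. For weights in a set of probability $1-o(1)$,
\[
\frac1n\sum_v\E[Y_v^s\mid\mbox{weights}]\leq C.
\]
Moreover, w.h.p.\ the ball of radius $R_v$ about $v$ contains at most one cycle, for every $v$.
\end{proposition}
\begin{proof}
Choose $s<s'<1/\alpha$, then $y$ with $(\cosh\beta)^{s'}<y<1+\kappa$, and $\lambda$ with $\max(\nu,1)<\lambda<1/\theta$. We condition on the weights throughout.

Consider the branching process whose root is labelled by a uniform vertex $v$. An individual labelled $u$ has a Poisson$(W_u)$ number of children, and each child independently gets the label $w$ with probability $W_w/\ell$. Deleting repeated labels, together with their descendants, in breadth-first order yields the search tree of $v$ in $G$~\cite{NR06}. Forgetting the labels gives a Galton--Watson tree with a different offspring law at the root.

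By the law of large numbers, we may assume that the mean offspring number away from the root is within $o(1)$ of $\nu$. We may also assume that both offspring laws satisfy $\E y^\xi\leq K$, and that $\ell\geq n/K$ and $\sum_uW_u^j\leq Kn$ for $j\leq4$.

Let $Z_R$ be the size of generation $R$. For $k\geq2$ and $R\geq1$, the Marcinkiewicz--Zygmund inequality gives
\[
\|Z_{R+1}\|_k\leq(\nu+o(1))\|Z_R\|_k+C_k\|Z_R\|_k^{1/2}\leq\lambda\|Z_R\|_k+C_k'.
\]
Hence $\|Z_R\|_k\leq C_k\lambda^R$. Since $|S(v,R)|\leq Z_R$, it follows that
\begin{equation}\label{eq:tail}
\prob(R_v>R)\leq\prob(Z_R>\theta^{-R}/8)\leq C_k(\lambda\theta)^{kR}\qquad\mbox{for every }k.
\end{equation}

Let $\hat N_R$ and $\hat\Psi_R$ be the size and the value of $\Psi$ for the branching process cut at depth $R$. Then $\|\hat N_R\|_k\leq C_k\lambda^R$. By the choice of $y$, the moment $\E[(1+\xi)\psi(\xi)^{s'}]$ is bounded for both offspring laws. Bounding the maximum over paths by the sum over all paths from the root of length at most $R$, we get $\E\hat\Psi_R^{s'}\leq K^R$. Define $q$ by $2/q+s/s'=1$. By H\"older's inequality,
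\[
\E Y_v^s\leq\sum_{R\geq1}\prob(R_v\geq R)^{1/q}\,\|\hat N_R^{2s}\|_q\,\|\hat\Psi_R^s\|_{s'/s}.
\]
The last two factors grow at most at a fixed exponential rate in $R$. So the series is bounded, by (\ref{eq:tail}) with $k$ large.

For the last claim, (\ref{eq:tail}) shows that for any fixed $\epsilon>0$, w.h.p.\ $R_v\leq\epsilon\log n$ for all $v$. Suppose a ball of this radius has two edges outside its search tree. Join their endpoints to the centre along the tree and prune the leaves. This gives a connected subgraph with $j\leq4\epsilon\log n+1$ vertices, $j+1$ edges, and all degrees in $\{2,3,4\}$. There are $O(j^2)$ such shapes. The expected number of copies of one with degrees $\delta_1,\ldots,\delta_j$ is at most
\[
\ell^{-j-1}\prod_{i=1}^j\sum_uW_u^{\delta_i}\leq K^{2j+1}/n.
\]
The total is $o(1)$ if $\epsilon$ is small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graphs}}

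{\sl Contraction.} Work on the event that the ball of radius $R_v$ about $v$ has at most one cycle, for every $v$. Proposition~\ref{prop:tree} gives $\tau(\Lambda_v)\leq e^{4\beta}\Psi(\tcal_v)$, and we have $e(\Lambda_v)\leq N_v$. So $T_v\geq T(\Lambda_v,1/(8N_v))$ if $C_0$ is large.

We bound $a(v,\Lambda_v)$ as in~\cite{MS13}. By Weitz's theorem~\cite{W06}, the marginal at $v$ equals the root marginal on the tree of self-avoiding walks from $v$. In that tree the copies of boundary vertices carry their boundary spins, and some other leaves carry fixed spins. On a tree with arbitrary fields, changing one fixed spin at depth $R$ moves the root marginal by at most $\theta^R$~\cite{BKMP05}. Each $u\in S(v,R_v)$ has at most two copies, both at depth at least $R_v$. Thus
\[
a(v,\Lambda_v)\leq2\theta^{R_v}|S(v,R_v)|\leq1/4.
\]
By (\ref{eq:ms}), $p(t+1)\leq p(t)/2$ for any clocks that are at least $T_v$ on $\Lambda_v$ for all $v$. This applies to the clocks (\ref{eq:rates}) and to the constant clocks $\max_vT_v$. By (\ref{eq:convert}), the corresponding relaxation times are
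\[
O\Big(\sum_vY_v\Big)\qquad\mbox{and}\qquad O\big(n\max_vY_v\big),
\]
and the mixing times exceed these bounds by a factor $O(\log n)$ at most.

\medskip\noindent{\sl The cost.} For any $s<1/\alpha$, Proposition~\ref{prop:moments} gives $\sum_vY_v^s\leq n\log n$ w.h.p. Hence $\max_vY_v\leq(n\log n)^{1/s}$, which proves the upper bound in part 3. If $\alpha\geq1$, then $s<1$ and also $\sum_vY_v\leq(n\log n)^{1/s}$, which proves it in part 2.

If $\alpha<1$, take $s>1$ and split $n^{-1}\sum_vY_v$ according to whether $N_v\leq k$. The terms with $N_v>k$ have conditional mean at most $Ck^{-2(s-1)}$. The variable $Y_v\mathbf 1\{N_v\leq k\}$ is bounded, and it is determined by the unlabelled ball of radius $k$ about $v$ whenever that ball is a tree. The graph converges locally in probability to a branching process~\cite[Chapter~3]{H24}. So the average of these variables converges in probability to a constant, which by the moment bound is at most some $C_1$ independent of $k$. Letting $n\to\infty$ and then $k\to\infty$, we get $\sum_vY_v\leq(C_1+1)n$ w.h.p. This proves the upper bounds in part 1.

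\medskip\noindent{\sl Lower bounds.} W.h.p.\ a fraction $\E e^{-W}+o(1)$ of the vertices are isolated. Proposition~\ref{prop:lowmix} with $\Lambda_v=\{v\}$ then gives $\tmix^\opt=\Omega(n\log n)$. The other lower bounds follow from Proposition~\ref{prop:lowrel} once we show the following: for $\kappa<\infty$ and $0<y<1/\log(1+\kappa)$, w.h.p.\ some degree is at least $y\log n$.

Put $x=y/(1+\kappa)$, so that $\kappa x\leq y\log(1+\kappa)<1$. W.h.p.\ all weights are $O(\log n)$, and the set $H$ of vertices of weight at least $x\log n$ has size $n^{1-\kappa x+o(1)}$. Given the weights, the numbers of neighbours that the vertices of $H$ have outside $H$ are independent. Each is within total variation distance $n^{-1+o(1)}$ of a Poisson variable of mean at least $(x-o(1))\log n$. It is therefore at least $y\log n$ with probability at least $n^{-I-o(1)}$, where
\[
I=y\log(y/x)-y+x=y\log(1+\kappa)-\kappa x<1.
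\]
As $1-\kappa x-I>0$, w.h.p.\ this happens for some vertex of $H$.
$\blacksquare$

\begin{remark}
On $G(n,\nu/n)$ the temperature condition is sharp. For $\nu\tanh\beta>1$ the uniform dynamics of the pure model is exponentially slow (see~\cite{MS13} and the references there). By Roch's bound, so is the dynamics with any rates.
\end{remark}

\begin{remark}
Both regimes occur on graphs with a giant component. If $W$ is exponential with rate $\kappa$, the limiting degrees are geometric and $\nu=2/\kappa>1$ for $\kappa<2$. For $\kappa=1.95$, the hypothesis allows $\cosh\beta$ up to $4.5$, while $\alpha=1$ at $\cosh\beta=2.95$.
\end{remark}

\begin{remark}
For $\alpha<1$, the searches that compute (\ref{eq:rates}) take $O(\sum_vN_v)=O(n)$ operations. Also $\sum_uc_u\deg u\leq2C_0\sum_vY_v=O(n)$, so the updated site has bounded expected degree. The gain in steps is thus also a gain in running time.
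\end{remark}

\section{Optimal rates on the lattice}\label{sec:lattice}

\subsection{The model}

Let $V=(\Z/N\Z)^d$ with $d\geq2$ and $n=N^d$. The couplings $J_e\in[0,\beta]$ are i.i.d., the fields $h_v$ are i.i.d., and the two families are independent. Their laws do not depend on $N$. Let $B(v,L)$ be the box of $\ell^\infty$-radius $L$ about $v$. We assume {\sl weak spatial mixing in expectation}: for the same disorder on $\Z^d$ and some constant $K$,
\begin{equation}\label{eq:wsm}
\E\,m(0,B(0,L))\leq Ke^{-L/K}\qquad\mbox{for all }L\geq1.
\end{equation}
Ding and Xia~\cite{DX21} and Aizenman, Harel and Peled~\cite{AHP20} proved (\ref{eq:wsm}) for $d=2$, any constant coupling, and Gaussian fields of any positive variance. In any dimension, it holds at any temperature if the random field is strong enough; see~\cite{EEGP23}.

\begin{proposition}\label{prop:lattice}
Under (\ref{eq:wsm}), w.h.p.\ $\tau_2^\opt=\Theta(n)$ and $\tmix^\opt=\Theta(n\log n)$. One choice of rates achieves both orders.
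\end{proposition}

Boxes are too expensive to serve as the accelerated regions. Hypothesis (\ref{eq:wsm}) allows a box of side $L$ to fail to screen its centre with probability $e^{-O(L)}$, while equilibrating it may cost $e^{CL^{d-1}}$. We use fattened clusters of bad sites instead. Their probability decays almost exponentially in their volume, whereas their cost is only of surface order. Clusters of bad blocks play a similar role in~\cite{CMM97,EEGP23}.

\subsection{Choosing the rates}

Fix $\gamma>0$ such that the left side of (\ref{eq:wsm}) is at most $e^{-4\gamma L}$ for large $L$. A {\sl scale} is a number $s=2^js_0$ with $j\geq0$, where $s_0$ is a sufficiently large integer not depending on $N$. Put
\[
A=2d^2,\qquad b=(A+d)(1-1/d)=2d^2-d-1.
\]
The choice of $A$ ensures that $A-d+1=b+2$.

Let $s$ be a scale with $s^A<n$; boxes of radius $s+1$ then fit in the torus. Call a site $x$ {\sl bad} at scale $s$ if $m(x,B(x,s))>e^{-2\gamma s}$. By Markov's inequality this has probability at most $e^{-2\gamma s}$. Let $\ccal_v^s$ consist of $v$ and all sites that can be reached from $v$ by a nearest-neighbour path whose sites after $v$ are bad. Define
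\[
\Lambda_v^s=\bigcup_{x\in\ccal_v^s\cup\partial\ccal_v^s}B(x,s).
\]
Call $v$ {\sl exceptional} at scale $s$ if $|\ccal_v^s|>s^A$. For scales with $s^A\geq n$, set $\Lambda_v^s=V$ and declare that no site is exceptional.

\begin{proposition}\label{prop:clusters}
If $v$ is not exceptional at scale $s$, then
\begin{equation}\label{eq:screen}
|\Lambda_v^s|\leq Cs^{A+d},\qquad m(v,\Lambda_v^s)\leq e^{-\gamma s}.
\end{equation}
The probability that $v$ is exceptional at scale $s$ is at most $\exp(-s^{b+2}/C)$.
\end{proposition}
\begin{proof}
We may assume $s^A<n$. Write $\ccal=\ccal_v^s$ and $\Lambda=\Lambda_v^s$. The bound on $|\Lambda|$ is immediate. Couple $\pi_\Lambda^+$ and $\pi^-_\Lambda$ monotonically. By the Markov property, $m(v,\Lambda)$ is at most the probability of a disagreement on $\partial\ccal$. No site of $\partial\ccal$ is bad, so
\[
m(v,\Lambda)\leq\sum_{x\in\partial\ccal}m(x,\Lambda)\leq\sum_{x\in\partial\ccal}m(x,B(x,s))\leq2d\,s^Ae^{-2\gamma s}\leq e^{-\gamma s}.
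\]

Now suppose that $|\ccal|>s^A$, and let $j=\lfloor s^A/(4s+5)^d\rfloor$. Starting with $x_0=v$, choose $x_1,\ldots,x_j\in\ccal$ so that $x_i$ is at $\ell^\infty$-distance exactly $2s+3$ from $\{x_0,\ldots,x_{i-1}\}$. This is possible because $\ccal$ is connected and is not covered by $j$ boxes of radius $2s+2$. The chosen set is connected in a graph of degree at most $(4s+7)^d$, so there are at most $(e(4s+7)^d)^j$ possibilities for it. For each of them, the events that $x_1,\ldots,x_j$ are bad depend on disjoint sets of couplings and fields. The probability that $v$ is exceptional is therefore at most
\[
\big(e(4s+7)^de^{-2\gamma s}\big)^j\leq e^{-\gamma sj}\leq\exp(-s^{A-d+1}/C).\quad
\]
\end{proof}

Let $s_v$ be the least scale such that $v$ is not exceptional at any scale $s\geq s_v$, and write $\Lambda_v=\Lambda_v^{s_v}$. By (\ref{eq:screen}) and Proposition~\ref{prop:iso}, there is a constant $C_0$ with $T(\Lambda_v,e^{-\gamma s_v})\leq\exp(C_0s_v^b)$. We take the clocks
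\begin{equation}\label{eq:rates2}
c_u=\sum_{v:\,u\in\Lambda_v}\exp(C_0s_v^b).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lattice}}

{\sl Contraction.} We show that $p(t)$ decays at a fixed exponential rate for every realization of the disorder. By (\ref{eq:fast}) and (\ref{eq:screen}),
\begin{equation}\label{eq:start}
p_1(v)\leq3e^{-\gamma s_v}\qquad\mbox{for all }v.
\end{equation}
Put $D=A+d+1$. For every scale $s$ and every $t\geq1$, we claim that
\begin{equation}\label{eq:recursion}
p(2t)\leq s^Dp(t)^2+3e^{-\gamma s}.
\end{equation}
If $s_v\geq s$, then $p_{2t}(v)\leq3e^{-\gamma s}$ by (\ref{eq:start}). If $s_v<s$, then $v$ is not exceptional at scale $s$, and we apply (\ref{eq:mo}) to $\Lambda_v^s$. This proves the claim.

Define
\[
q(s)=\frac{e^{-\gamma s/2}}{2(4s)^D}.
\]
Then $s^Dq(s/2)^2=q(s)/2$. Since $s_0$ is large, $3e^{-\gamma s}\leq q(s)/2$ for all $s\geq s_0$. By (\ref{eq:start}), $p(1)\leq q(s_0)$. By (\ref{eq:recursion}) and induction, $p(2^j)\leq q(2^js_0)$ for all $j$. As $p$ is nonincreasing,
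\[
p(t)\leq e^{-\gamma s_0t/4}\qquad\mbox{for }t\geq1.
\]
By (\ref{eq:convert}), the relaxation time is $O(|c|)$ and the mixing time is $O(|c|\log n)$.

\medskip\noindent{\sl The cost.} Let $F_s$ be the number of sites that are exceptional at scale $s$. If $s_v>s_0$, then $v$ is exceptional at scale $s_v/2$. Hence
\begin{equation}\label{eq:cost}
|c|=\sum_v|\Lambda_v|\exp(C_0s_v^b)\leq Cn+\sum_s\exp(Cs^b)\,F_s.
\end{equation}
Whether $v$ is exceptional at scale $s$ depends only on the disorder within distance $s^A+s+1$ of $v$. Proposition~\ref{prop:clusters} therefore gives
\[
\E F_s\leq n\exp(-s^{b+2}/C),\qquad\var F_s\leq Cs^{Ad}\,n\exp(-s^{b+2}/C).
\]
So the right side of (\ref{eq:cost}) has mean $O(n)$ and standard deviation $O(\sqrt n)$. Thus $|c|=O(n)$ w.h.p.

\medskip\noindent{\sl Lower bounds.} Proposition~\ref{prop:lowrel} gives $\tau_2^\opt\geq n$. For the mixing time, let $L=\lceil\log^2n\rceil$. By (\ref{eq:wsm}) and a union bound, w.h.p.\ $m(v,B(v,L))\leq1/n$ for all $v$. For a large constant $H$, w.h.p.\ at least half of the sites have $|h_v|\leq H$. At such a site, a minus spin has conditional probability at least $(1+e^{2H+4d\beta})^{-1}$ given any neighbours. Proposition~\ref{prop:lowmix}, applied to the boxes $B(v,L)$, gives $\tmix^\opt=\Omega(n\log n)$.
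$\blacksquare$

\begin{remark}
By Proposition~\ref{prop:clusters}, w.h.p.\ no site is exceptional at any scale above $(\log n)^{1/(b+1)}$. At smaller scales, $m(x,B(x,s))$ can be found by direct summation in $\exp(O(s^d))=n^{o(1)}$ operations, since $d<b+1$. Given $\gamma$ and $s_0$, the clocks (\ref{eq:rates2}) can therefore be computed, correctly w.h.p., in $n^{1+o(1)}$ arithmetic operations.
\end{remark}

\begin{remark}
Some decay of correlations is necessary. Taking $f=\sum_v\sigma_v$ in (\ref{eq:var}) gives $\tau_2^\opt\geq\var_\pi(\sum_v\sigma_v)$, so no rates give a linear relaxation time when the susceptibility diverges. Our upper bounds also use monotonicity throughout. We do not know whether they extend to spin glasses or colourings.
\end{remark}

\end{document}
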